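# From isolated to embedded networks: the worst-case cost of a known environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many excitations and measurements are needed for the generic identification of a connected subnetwork embedded in a larger dynamical network whose other modules are generic and known. Suppose that the subnetwork has $n$ nodes and needs $\nu$ signals in isolation. We show that $n+\nu/2\le 3\nu/2$ signals always suffice after the embedding. Our main result is that this bound is asymptotically sharp: for all $n\le\nu\le 2n-2$ we construct an acyclic network in which $n+\nu/2-O(n^{4/5})$ signals are necessary, wherever they are placed. The worst-case cost of a known environment is therefore a factor $3/2$, whereas a condition proposed by Mapurunga, Gevers and Bazanella would give a factor $1$. If signals may only be placed inside the subnetwork, a single outside node with known modules can force $n/8$ additional signals. The construction also shows that $3/2$ is the supremum of the ratio between the numbers of signals needed for global and for local generic identifiability.

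## I. Introduction

The subject of this paper is the size of an Excitation and Measurement Pattern (EMP) that identifies one part of a dynamical network. We work in the framework of [1], in which the vertices of a directed graph carry signals and its edges carry transfer functions, called modules.

When all nodes are excited, or all are measured, identifiability reduces to rank conditions [2]. The study of partial excitation and measurement began in [3]. Here one looks for an EMP that is valid, meaning that it determines the modules generically, and that has few excitations and measurements. Such EMPs are known for trees [3], loops [4], acyclic graphs [5] and parallel paths networks [6].

The identification of part of a network has been treated under full measurement in [7], through disconnecting sets in [8], and by measuring the signals that enter that part in [9]. Known modules are used in [10] to reduce the number of excitations.

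Mapurunga, Gevers and Bazanella [6] proposed to design the EMP for the isolated subnetwork, and to enhance it if the embedding requires this. According to [6, Theorem V.1], no enhancement is needed when no path leaves the subnetwork and returns to it, or when all such paths are known. The second condition would mean that a known environment costs nothing. We show that it is not sufficient, and we determine the true worst-case cost.

A subnetwork with $n$ nodes offers $2n$ places for a signal, so an EMP with $\nu$ signals saves $2n-\nu$ of them. A short argument shows that at least half of this saving survives in every known environment. Our main contribution is the matching lower bound: a known environment can take away the other half, up to a lower-order term. This holds in acyclic networks. It holds even if the EMP is redesigned from scratch and may use the outside nodes.

The closest earlier result is due to Hansson [11]. Answering a question of Legat and Hendrickx [12], he gave two six-node networks with feedback loops for which a given EMP generically leaves exactly two models. That work does not consider isolated versus embedded networks, nor the number of signals needed to remove an ambiguity. Our networks have many overlapping two-fold ambiguities, and we compute the minimum cardinality over all EMPs exactly. As a corollary we obtain the asymptotically sharp ratio between the costs of global and local identifiability.

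Section II fixes the setting and Section III proves the upper bound. Section IV compares isolated and embedded subnetworks on two examples, the second of which is our building block. The lower bounds are stated and proved in Section V.

## II. Definitions, notations and preliminaries

We consider networks
$$w=G(z)w+Br,\qquad y=Cw. \tag{1}$$
The selection matrices $B$ and $C$ pick the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The pair $(\mathcal B,\mathcal C)$ is the EMP. Its *cardinality*, or number of signals, is $|\mathcal B|+|\mathcal C|$.

The topology is a known digraph on a node set $\mathcal V$, without self-loops. A matrix $G$ is *admissible* if its entries are proper real rational functions, $G_{ij}=0$ unless $j\to i$ is an edge, and $T=(I-G)^{-1}$ is proper and stable. The data consist of $M=CTB$.

A *parametrization* prescribes the numerator and denominator degrees of every module. Denominators are monic, and the remaining coefficients form a vector $\theta$ of independent real parameters. Static gains are the case in which all degrees are zero. The admissible $\theta$ form a set of positive measure, since stable denominators with small numerators are admissible.

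The *subnetwork* is the subgraph induced by a set $\mathcal V_A$ of $n\ge2$ nodes. We always assume that it is weakly connected, and we denote its matrix by $G_A$. The remaining nodes $\mathcal V_E$, with all edges incident to them, form the *environment*. For almost all $\theta$, elimination of $\mathcal V_E$ gives, as in [6],
$$T_{AA}=(I-G_A-H)^{-1},\qquad H=G_{AE}(I-G_E)^{-1}G_{EA}. \tag{2}$$

**Definition 1.** An EMP is *valid in the known environment* if the following holds for every parametrization and almost all admissible $\theta$. Whenever an admissible $\tilde G$ has the same environment modules and the same data as $G(\theta)$, then $\tilde G_A=G_A(\theta)$. The EMP is *valid in isolation* if this holds after the environment is deleted.

This is the notion of generic identifiability of [2], [6]. The parameters of the known modules are part of $\theta$, so these modules are generic too. The degrees of $\tilde G$ are not restricted.

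**Definition 2.** We denote by

- $\nu_{\rm iso}$ the least cardinality of an EMP that is valid in isolation;
- $\nu_{\rm emb}$ the least cardinality of an EMP, placed anywhere in $\mathcal V$, that is valid in the known environment;
- $\nu_{\rm int}$ the same minimum over *internal* EMPs, those with $\mathcal B,\mathcal C\subseteq\mathcal V_A$.

Clearly $\nu_{\rm emb}\le\nu_{\rm int}$. Following [5], [6], a node is a *dource* if one of its out-neighbors receives an edge from each of its in-neighbors. It is a *dink* if it is a dource of the reversed graph. We use the following necessary conditions, which are collected in [6, Proposition II.1].

**Proposition II.1.** An EMP that is valid in isolation excites every source and dource, measures every sink and dink, and satisfies $\mathcal B\cup\mathcal C=\mathcal V_A$. In particular, $\nu_{\rm iso}\ge n$.

## III. Enhancing an EMP for a known environment

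The upper bound applies the rank argument of [2], [7].

**Theorem III.1.** Let $(\mathcal B,\mathcal C)$ be valid in isolation. Then $(\mathcal B,\mathcal V_A)$ and $(\mathcal V_A,\mathcal C)$ are valid in every known environment. Consequently,
$$\nu_{\rm emb}\le\nu_{\rm int}\le n+\tfrac12\nu_{\rm iso}\le\tfrac32\nu_{\rm iso}. \tag{3}$$

*Proof.* Fix a parametrization, and regard $B$ as a matrix with rows indexed by $\mathcal V_A$. Let $T_A=(I-G_A)^{-1}$, and let $\mathcal N_i$ be the set of in-neighbors of $i$ in $\mathcal V_A$.

We first show that, for each $i\in\mathcal V_A$, the submatrix $T_A[\mathcal N_i,\mathcal B]$ has full row rank over $\mathbb R(z)$ for some admissible parameter value. Suppose not. Then for every admissible $G_A$ there is a nonzero rational row vector $\delta$, supported on $\mathcal N_i$, with $\delta T_AB=0$. After multiplication by a nonzero rational scalar, $\delta$ is proper, stable and as small as we wish. Let $e_i$ be the $i$th unit vector, and take $\|\delta T_Ae_i\|_\infty<1$. Then
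$$(I-G_A-e_i\delta)^{-1}=T_A+\frac{T_Ae_i\,\delta T_A}{1-\delta T_Ae_i}.$$
Hence $G_A+e_i\delta$ is admissible and has the same data as $G_A$. This contradicts validity in isolation.

Choose a nonzero minor of order $|\mathcal N_i|$ of that submatrix. The corresponding minor of $T_{AA}$ is a rational function of $(\theta,z)$. It reduces to the chosen minor when the numerators of the environment vanish, so it is not identically zero. Thus, for almost all $\theta$, all the matrices $T_{AA}[\mathcal N_i,\mathcal B]$ have full row rank.

Now let $\tilde G$ have the same environment as $G$, and suppose that $\tilde T_{AA}B=T_{AA}B$. By (2), $(\tilde G_A-G_A)T_{AA}B=0$. Row $i$ of $\tilde G_A-G_A$ is supported on $\mathcal N_i$, so it vanishes. Therefore $(\mathcal B,\mathcal V_A)$ is valid. Transposition gives the statement for $(\mathcal V_A,\mathcal C)$.

The smaller of these two EMPs has cardinality $n+\min(|\mathcal B|,|\mathcal C|)$. Taking $(\mathcal B,\mathcal C)$ minimal and using $n\le\nu_{\rm iso}$ gives (3). ∎

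## IV. Isolated versus embedded

The first example shows that (3) depends on the environment being known.

**Example 1.** Let $n\ge3$, and let the subnetwork have the edges $1\to i$ for $2\le i\le n$. Exciting node $1$ and measuring the others gives $\nu_{\rm iso}=n$. Add an outside node $0$, with *unknown* edges $0\to n$ and $i\to0$ for $1<i<n$. Consider an internal EMP and a node $1<i<n$.

- If $i$ is not excited, add $\delta$ to $G_{0i}$ and subtract $\delta G_{n0}G_{i1}$ from $G_{n1}$.
- If $i$ is not measured, add $\delta$ to $G_{i1}$ and subtract $\delta G_{n0}G_{0i}$ from $G_{n1}$.

In both cases the data are unchanged. Node $1$ must also be excited and node $n$ measured, so at least $2n-2$ internal signals are needed to identify $G_A$.

**Example 2.** Let the subnetwork have the nodes $1,\dots,8$ and the edges
$$1\to3,5,6;\qquad 2\to4,5,6;\qquad 3\to5,7;\qquad 4\to6,7,8;\qquad 5\to7;\qquad 6\to8.$$
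Take $\mathcal B=\{1,2,3,4\}$ and $\mathcal C=\{5,6,7,8\}$. In isolation, $G_{53},G_{64},G_{61},G_{52},G_{74}$ are entries of $M$. The entries $T_{81},T_{84},T_{82},T_{62},T_{72},T_{73},T_{71},T_{51}$ then give, in this order, $G_{86},G_{84},G_{42},G_{62},G_{75},G_{73},G_{31},G_{51}$. So the EMP is valid in isolation.

Now add the *known* path $3\to9\to8$. Set $G_{53},G_{64},G_{61},G_{52},G_{74},G_{93},G_{89}$ equal to $1$. The two choices

| $G_{31}$ | $G_{42}$ | $G_{51}$ | $G_{62}$ | $G_{73}$ | $G_{84}$ | $G_{75}$ | $G_{86}$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 4 | 1 | 3 | 2 | 2 |
| 2 | 2 | 1 | 3 | 2 | 4 | 1 | 1 |

both give
$$M=\begin{bmatrix}3&1&1&0\\1&5&0&1\\7&3&3&1\\3&13&1&5\end{bmatrix}.$$
The proof of Proposition V.1 shows that a second model exists for almost all gains. Hence condition 2 of [6, Theorem V.1] is not sufficient. The argument given there recovers $G_A$ as $I-T_{AA}^{-1}-H$, but the EMP supplies only a submatrix of $T_{AA}$. Condition 1 of that theorem is not affected.

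The ambiguity in Example 2 comes from the following equations.

**Lemma IV.1.** Let $x_1,x_2,y_1,y_2,\lambda,\rho,\sigma$ be nonzero elements of a field, and let $h$ be any element. Consider
$$\begin{bmatrix}\tilde x_1&\lambda\\h&\tilde x_2\end{bmatrix}\begin{bmatrix}\tilde y_1&\rho\\\sigma&\tilde y_2\end{bmatrix}=\begin{bmatrix}x_1&\lambda\\h&x_2\end{bmatrix}\begin{bmatrix}y_1&\rho\\\sigma&y_2\end{bmatrix}. \tag{4}$$

1. If $h=0$, or $\tilde y_1=y_1$, or $\tilde y_2=y_2$, then $\tilde x=x$ and $\tilde y=y$.
2. Put $m_1=\rho x_1+\lambda y_2$ and $m_2=hy_1+\sigma x_2$. If $h$, $m_1$, $m_2$ and $\rho\sigma x_1x_2-\lambda hy_1y_2$ are nonzero, then (4) has exactly one solution other than $(x,y)$. With $\mu=m_1/m_2$, it is
$$\tilde x_1=\frac{\mu hy_1}{\rho},\quad \tilde y_1=\frac{\rho x_1}{\mu h},\quad \tilde x_2=\frac{\lambda y_2}{\mu\sigma},\quad \tilde y_2=\frac{\mu\sigma x_2}{\lambda}. \tag{5}$$

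*Proof.* Equation (4) reads
$$\tilde x_1\tilde y_1=x_1y_1,\qquad \tilde x_2\tilde y_2=x_2y_2,\qquad \rho\tilde x_1+\lambda\tilde y_2=m_1,\qquad h\tilde y_1+\sigma\tilde x_2=m_2.$$
By the first three equations, the four equalities $\tilde y_1=y_1$, $\tilde x_1=x_1$, $\tilde y_2=y_2$ and $\tilde x_2=x_2$ are equivalent. If $h=0$, the fourth equation gives $\tilde x_2=x_2$. This proves item 1.

For item 2, the first, third and fourth equations express the other unknowns in terms of $\tilde x_1\neq0$. The second then becomes
$$(m_1-\rho\tilde x_1)(m_2\tilde x_1-hx_1y_1)=\lambda\sigma x_2y_2\,\tilde x_1 .$$
This is quadratic because $\rho m_2\ne0$, so there are at most two solutions. Substitution shows that (5) is a solution. It satisfies $\tilde x_1=x_1$ only if $\lambda hy_1y_2=\rho\sigma x_1x_2$. ∎

Solving (4) amounts to completing a $4\times4$ matrix of rank two with one missing entry in each row and column. The two-fold ambiguity of that problem is familiar in low-rank matrix completion; see [13] for that theory.

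## V. Main result

**Theorem V.1.** There is an absolute constant $c_0$ with the following property. For all integers $n,\nu$ with $n\le\nu\le2n-2$, there is an acyclic network, made of a connected subnetwork with $n$ nodes and a known environment, such that $\nu_{\rm iso}=\nu$ and
$$\nu_{\rm emb}\ \ge\ n+\tfrac12\nu-c_0\,(2n-\nu)^{4/5}.$$
In particular, the supremum of $\nu_{\rm emb}/\nu_{\rm iso}$ over all connected subnetworks and known environments is $3/2$.

If the outside nodes are inaccessible, a bounded number of them is enough to come close to this factor.

**Theorem V.2.** For every integer $\kappa\ge1$ there are acyclic networks, with $n$ arbitrarily large and a known environment of $\kappa$ nodes, such that
$$\nu_{\rm iso}=n,\qquad \nu_{\rm int}\ge\max\Big\{\frac98,\ \frac32-\frac1{\sqrt\kappa}\Big\}\,n,\qquad \nu_{\rm emb}\le n+\kappa .$$

Disjoint copies of Example 2 force only one extra signal for every eight nodes. To approach one for every two nodes, we overlap the copies in two ways. They share their sources and sinks along the rows and columns of a grid, so that these nodes become a negligible fraction of the network. They also share their middle nodes according to a graph, so that the extra signals must form a vertex cover of that graph.

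### A. The construction

Let $\Omega$ be a simple undirected graph on $\{1,\dots,N\}$, with $e(\Omega)$ edges and no isolated vertex. Let $\tau(\Omega)$ be the least size of a vertex cover, that is, of a set of vertices meeting every edge. Let $p$ and $q$ range over $\{1,\dots,\kappa\}$. The subnetwork has the following nodes:

- two nodes $u^i_{pq}$ and $v^i_{pq}$ for each triple $c=(p,q,i)$ with $1\le i\le N$; we call $c$ a *cell* and also write $u_c,v_c$;
- sources $f^{ij}_q$ and sinks $s^{ij}_p$, for each *ordered* pair $(i,j)$ of adjacent vertices.

Thus
$$n=2\kappa^2N+4\kappa\,e(\Omega). \tag{6}$$
For all $p,q$ and all ordered adjacent pairs $(i,j)$, the edges are:

- **(a)** $u^i_{pq}\to v^i_{pq}$;
- **(b)** $f^{ij}_q\to u^i_{pq}$, $\ f^{ij}_q\to v^i_{pq}$ and $f^{ij}_q\to v^j_{pq}$;
- **(c)** $u^i_{pq}\to s^{ij}_p$, $\ v^i_{pq}\to s^{ij}_p$ and, only when $i<j$, $u^j_{pq}\to s^{ij}_p$;
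- **(d)** $f^{ij}_q\to s^{i'j'}_p$ for every ordered adjacent pair $(i',j')$ with $\{i',j'\}\ne\{i,j\}$.

A *block* consists of a pair $(p,q)$ and an edge $\{i,j\}$ of $\Omega$, with $i<j$. Its eight nodes
$$f^{ij}_q,\ f^{ji}_q,\ u^i_{pq},\ u^j_{pq},\ v^i_{pq},\ v^j_{pq},\ s^{ij}_p,\ s^{ji}_p$$
induce a copy of the subnetwork of Example 2, in that order.

The subnetwork is connected. Indeed, every node lies in a block, the blocks of one edge of $\Omega$ are linked through shared sources and sinks, and the edges (d) link the blocks of different edges of $\Omega$.

The edges (d) will absorb the interactions between blocks. Free modules are used for a similar cancellation in [11], where they are feedback edges.

We consider two environments:

- The *relay environment* has a separate node $\xi$ for each block, with edges $u^i_{pq}\to\xi\to s^{ji}_p$.
- The *hub environment* has only $\kappa$ nodes $\eta_1,\dots,\eta_\kappa$. Its edges are $u^i_{pq}\to\eta_p$ for all $q,i$, and $\eta_p\to s^{ji}_p$ for all adjacent $i<j$.

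Both resulting networks are acyclic.

### B. The minimal cardinalities

**Proposition V.1.** For both environments,
$$\nu_{\rm iso}=n,\qquad \nu_{\rm int}=n+\kappa^2\tau(\Omega).$$
For the relay environment, $\nu_{\rm emb}=\nu_{\rm int}$. For the hub environment, $\nu_{\rm emb}\le n+\kappa$.

*Proof.* **Step 1: the data.** Let $F,U,V,S$ be the sets of nodes $f,u,v,s$. We index both $U$ and $V$ by the cells. The nonzero submatrices of $G_A$ are
$$\Gamma=G_{VU},\quad P=G_{UF},\quad R=G_{VF},\quad L=G_{SU},\quad Q=G_{SV},\quad D=G_{SF}.$$
The matrix $\Gamma$ is diagonal and generically invertible. The only nonzero submatrix of $H$ is $H_{SU}$, and in isolation $H=0$. Put
$$\Lambda=L+H_{SU},\qquad Y=\Gamma^{-1}R.$$
In the order $F,U,V,S$, the matrix $T_{AA}$ is lower triangular, with identity matrices on its diagonal. Below the diagonal we have $T_{UF}=P$, $T_{SV}=Q$, and
$$\begin{aligned}
T_{VU}&=\Gamma,\qquad T_{VF}=\Gamma(Y+P),\qquad T_{SU}=\Lambda+Q\Gamma,\\
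T_{SF}&=D+\Lambda P+Q\,T_{VF}=D-\Lambda Y+T_{SU}\Gamma^{-1}T_{VF}.
\end{aligned} \tag{7}$$
Call $(F\cup U,\ V\cup S)$ the *basic EMP*. It has cardinality $n$. By (7), its data are equivalent to the four matrices
$$\Gamma,\qquad Y+P,\qquad \Lambda+Q\Gamma,\qquad \Lambda Y-D. \tag{8}$$

**Step 2: separation into blocks.** Fix a block $b$. Let $\Lambda_b$ be the submatrix of $\Lambda$ on its two sinks and two cells. Let $Y_b$ be the submatrix of $Y$ on its two cells and two sources. Write
$$\Lambda_b=\begin{bmatrix}x_1&\lambda\\h&x_2\end{bmatrix},\qquad Y_b=\begin{bmatrix}y_1&\rho\\\sigma&y_2\end{bmatrix}.$$
For every parametrization, these entries are generically nonzero, except that $h=0$ in isolation. We need three facts.

(i) Distinct blocks occupy disjoint sets of positions in $\Lambda$, and also in $Y$. Every position at which $L$ or $R$ has an edge belongs to a block. This follows from (b) and (c).

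(ii) The edges of $P$ are exactly at the diagonal positions of the matrices $Y_b$. The edges of $Q$ are exactly at the diagonal positions of the matrices $\Lambda_b$. At these positions $R$ and $L$, respectively, also have edges. This again follows from (b) and (c).

(iii) The positions at which $D$ has no edge are exactly the sink–source positions of the blocks. On those of block $b$, the product $\Lambda Y$ equals $\Lambda_bY_b$.

The first statement of (iii) is the definition of (d). For the second, note that in both environments the rows $s^{ij}_p,s^{ji}_p$ of $\Lambda$ are supported on cells with first index $p$. The columns $f^{ij}_q,f^{ji}_q$ of $Y$ are supported on cells with second index $q$ and vertex $i$ or $j$. Only the two cells of $b$ satisfy both conditions.

By (ii), the data (8) determine $\lambda,h,\rho,\sigma$ in every block. By (iii), they determine $\Lambda_bY_b$. Hence any model with the same data and the same environment solves (4) in every block. Such a model is determined by these solutions: they give $L$ and $R$ by (i), and then (8) gives $P$, $Q$ and $D$.

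**Step 3: valid EMPs.** In isolation $h=0$, so the basic EMP is valid by item 1 of Lemma IV.1. With Proposition II.1 this gives $\nu_{\rm iso}=n$.

In either environment, add to the basic EMP a measurement of $u^i_{pq}$ for all $p,q$ and all $i$ in a minimum vertex cover. A measurement of $u_c$ reveals row $c$ of $P$, and hence row $c$ of $Y$. So $y_1$ or $y_2$ is known in every block, and item 1 of the lemma applies. Therefore $\nu_{\rm int}\le n+\kappa^2\tau(\Omega)$.

In the hub environment we may instead measure the $\kappa$ hubs. The transfer function from $f^{ij}_q$ to $\eta_p$ is the product of the module $f^{ij}_q\to u^i_{pq}$ and the known module $u^i_{pq}\to\eta_p$. Thus $P$, and hence $Y$, is determined. Item 1 of the lemma gives $\nu_{\rm emb}\le n+\kappa$.

For the lower bounds it suffices, by Definition 1, to exhibit a failure for one parametrization. We use static gains. As the network is acyclic, every choice of real gains is admissible.

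**Step 4: every valid internal EMP contains the basic EMP.** The modules leaving an unexcited source do not affect the data. Neither do those entering an unmeasured sink. For $u_c$ and $v_c$ we check that the dource and dink arguments survive the embedding.

If $u_c$ is not excited, then $w_{u_c}=P_{c,\cdot}\,w_F$. Add $\delta\neq0$ to $\Gamma_{cc}$ and subtract $\delta P_{c,\cdot}$ from row $c$ of $R$. No node signal changes.

If $v_c$ is not measured, add $\delta$ to $\Gamma_{cc}$ and subtract $\delta Q_{\cdot,c}$ from column $c$ of $L$. Only $w_{v_c}$ changes.

By (ii), both modifications respect the graph. They leave the environment and the data unchanged, so in either case the EMP is not valid.

**Step 5: the extra signals form vertex covers.** Consider a valid internal EMP. Call a cell $c$ *marked* if $u_c$ is measured or $v_c$ is excited. Suppose that both cells of a block $b$ are unmarked.

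The quantities in item 2 of Lemma IV.1 are nonzero rational functions of the gains. So the second solution (5) exists for almost all gains. Let $\tilde\Lambda$ and $\tilde Y$ be obtained by inserting this solution in block $b$ and keeping all other entries. Keep $\Gamma$ and the environment, and set
$$\begin{aligned}
\tilde R&=\Gamma\tilde Y, &\tilde P&=P+Y-\tilde Y,\\
\tilde L&=L+\tilde\Lambda-\Lambda,\qquad &\tilde Q&=Q+(\Lambda-\tilde\Lambda)\Gamma^{-1},\\
\tilde D&=D+\tilde\Lambda\tilde Y-\Lambda Y.
\end{aligned} \tag{9}$$
The first four matrices respect the graph by (ii). The product of the two submatrices is unchanged in block $b$ by (4), and in all other blocks by (i). Hence $\tilde D$ respects the graph by (iii).

The model (9) differs from $G$, and it has the same four matrices (8). It therefore changes $T_{AA}$ only in $T_{UF}=P$ and $T_{SV}=Q$. The changes are confined to the rows $u_c$ and the columns $v_c$ of the two cells of $b$. These rows are not measured and these columns are not excited. So the data are unchanged, which contradicts validity.

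Consequently, for each $(p,q)$, the vertices $i$ for which $(p,q,i)$ is marked form a vertex cover of $\Omega$. Each marked cell carries a signal beyond the basic EMP. Hence $\nu_{\rm int}\ge n+\kappa^2\tau(\Omega)$.

**Step 6: signals on relays do not help.** Consider a valid EMP in the relay environment. For every relay $u\to\xi\to s$, move an excitation of $\xi$ to $s$, and a measurement of $\xi$ to $u$. For $a\in\mathcal V_A$ we have
$$T_{a\xi}=T_{as}G_{s\xi},\qquad T_{\xi a}=G_{\xi u}T_{ua},$$
and the submatrix of $T$ on the relays is the identity. The old data can thus be computed from the new data and the known modules. The new EMP is internal and valid, and its cardinality is no larger. Hence $\nu_{\rm emb}=\nu_{\rm int}$. ∎

### C. Proofs of the theorems

*Proof of Theorem V.1.* Put $d=2n-\nu\ge2$ and $m=\nu-n\ge0$. For $k\ge2$, let $\Omega$ be the complete graph on $k$ vertices, let $\kappa=k^2$, and use the relay environment. By (6) and Proposition V.1, the subnetwork has
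$$n_k=2k^5+2k^4-2k^3$$
nodes, with $\nu_{\rm iso}=n_k$ and $\nu_{\rm emb}=n_k+k^5-k^4$.

Suppose first that $d>n_2=80$. Let $k$ be the largest integer with $n_k<d$, and put $\ell=d-n_k-1$. Choose a source $f$, and enlarge the subnetwork by

- a new sink $\omega$, with the edge $f\to\omega$;
- $m$ new nodes, each with an edge from $f$ and an edge to $\omega$;
- $\ell$ further sinks, each with an edge from $f$.

The subnetwork now has $n_k+1+m+\ell=n$ nodes.

No new node has a path to an old node, and $f$ is the only old node with a path to a new one. Each entry of $T$ therefore depends only on old modules or only on new modules. So the two parts are identified separately, and $f$ must already be excited for the old part.

The $m$ intermediate nodes are both dources and dinks. By Proposition II.1, they must be excited and measured, and the $1+\ell$ new sinks must be measured. These signals suffice: every new module except $G_{\omega f}$ is then an entry of $M$, and $G_{\omega f}$ follows from $T_{\omega f}$. Both minimal cardinalities thus increase by $1+\ell+2m$, which gives
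$$\nu_{\rm iso}=\nu,\qquad \nu_{\rm emb}=\nu+k^5-k^4 .$$
Since $2k^5\le d\le n_{k+1}=2k^5+O(k^4)$, we have $k^5-k^4\ge d/2-O(d^{4/5})$. As $\nu+d/2=n+\nu/2$, this is the required bound.

If $d\le80$, take only $f$ and the new nodes, with $\ell=d-2$ and an empty environment. Then $\nu_{\rm emb}=\nu_{\rm iso}=\nu$, and the bound holds whenever $c_0\ge2$.

Finally, taking $\nu=n\to\infty$ and using (3) shows that the supremum is $3/2$. ∎

*Proof of Theorem V.2.* Use the hub environment, and let $\Omega$ consist of $m$ disjoint complete graphs on $k\ge2$ vertices. Then $n=2mk\kappa(\kappa+k-1)$ and $\tau(\Omega)=m(k-1)$. Proposition V.1 gives $\nu_{\rm iso}=n$, $\nu_{\rm emb}\le n+\kappa$ and
$$\frac{\nu_{\rm int}}{n}=1+\frac12\Big(1-\frac1k\Big)\Big(1-\frac{k-1}{\kappa+k-1}\Big).$$
For $k=2$ this is at least $9/8$, which settles the case $\kappa=1$. For $\kappa\ge2$ and $k=\lceil\sqrt\kappa\,\rceil$, both subtracted fractions are at most $1/\sqrt\kappa$, so the ratio is at least $3/2-1/\sqrt\kappa$. Choose the better value of $k$ and let $m$ grow. ∎

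With $\kappa=1$ and $k=2$, one sensor on the outside node replaces $n/8$ signals inside the subnetwork, although all modules at that node are known.

**Remark 1.** The second model (9) is not confined to static gains. Give $F,U,V,S$ the levels $0,1,2,3$, and give the outside nodes level $2$. Let each module from level $a$ to level $a'$ be $z^{a-a'}g(z)$, where the functions $g$ are proper, stable and close in $H_\infty$ norm to generic constants.

The delays act by a diagonal similarity, so we may apply (5) and (9) to the functions $g$. These formulas then divide only by functions close to nonzero constants. Both models are therefore stable and strictly proper. We do not claim that the second model is admissible for every parametrization, and Definition 1 does not require this.

### D. Local versus global identifiability

Consider now a network with no environment, so that all modules are unknown. In the spirit of [12], call an EMP *locally valid* if Definition 1 holds for those $\tilde G$ for which $\tilde G-G(\theta)$ is stable and small enough in $H_\infty$ norm. The neighborhood may depend on $\theta$. Let $\nu_{\rm loc}$ be the least cardinality of such an EMP.

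**Corollary V.1.** Every connected network with $n\ge2$ nodes satisfies $\nu_{\rm iso}\le\frac32\nu_{\rm loc}$. There are arbitrarily large connected acyclic networks with $\nu_{\rm loc}=n$ and $\nu_{\rm iso}\ge\frac32n-O(n^{4/5})$.

*Proof.* If a node is neither excited nor measured, multiply its incoming gains by a constant close to $1$ and divide its outgoing gains by the same constant. The data are unchanged, so $\nu_{\rm loc}\ge n$. The perturbation in the proof of Theorem III.1 is arbitrarily small, so that proof needs only local validity. With an empty environment it gives $\nu_{\rm iso}\le n+\nu_{\rm loc}/2\le\frac32\nu_{\rm loc}$.

For the second statement, take the subnetwork with $n_k$ nodes used above, and replace each relay path by an unknown direct edge. Now $\Lambda=L$, and $h$ is generically nonzero in every block. In Step 2 the entries $h$ were read from the data, so they need not be known in advance. Steps 1, 2, 4 and 5, and the vertex cover part of Step 3, apply unchanged. They give $\nu_{\rm iso}=n_k+k^5-k^4$.

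By Step 2 and Lemma IV.1, the basic EMP generically leaves only finitely many models. It is therefore locally valid, and $\nu_{\rm loc}=n_k$. ∎

## VI. Conclusion

A known environment with generic modules multiplies the minimal cardinality of an EMP for a connected subnetwork by at most $3/2$, and no smaller constant is possible. Measuring all nodes of the subnetwork or exciting all of them, whichever is cheaper, always restores the validity of an EMP designed in isolation. In the worst case this simple enhancement is optimal up to $O(n^{4/5})$ signals, even for acyclic networks and even against designs that use the outside nodes.

We have not determined the true order of this error term. It also remains open whether the ratio $\nu_{\rm int}/\nu_{\rm iso}$ stays bounded away from $3/2$ when the number of outside nodes is fixed.

## References

[1] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

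[2] J. M. Hendrickx, M. Gevers and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Automatic Control*, vol. 64, pp. 2240–2253, 2019.

[3] A. S. Bazanella, M. Gevers and J. M. Hendrickx, "Network identification with partial excitation and measurement," *Proc. IEEE CDC*, pp. 5500–5506, 2019.

[4] E. Mapurunga, M. Gevers and A. S. Bazanella, "Necessary and sufficient conditions for the identifiability of isolated loops," *IEEE Control Systems Letters*, vol. 6, pp. 2276–2281, 2022.

[5] E. Mapurunga, M. Gevers and A. S. Bazanella, "Excitation and measurement patterns for the identifiability of directed acyclic graphs," *Proc. IEEE CDC*, 2022.

[6] E. Mapurunga, M. Gevers and A. S. Bazanella, "Extending identifiability results from isolated networks to embedded networks," arXiv:2402.14144, 2024. Statement numbers refer to this preprint.

[7] S. Shi, X. Cheng and P. M. J. Van den Hof, "Generic identifiability of subnetworks in a linear dynamic network: the full measurement case," *Automatica*, vol. 137, 2022.

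[8] S. Shi, X. Cheng and P. M. J. Van den Hof, "Single module identifiability in linear dynamic networks with partial excitation and measurement," arXiv:2012.11414.

[9] A. Hansson, J. V. Galvão da Mata and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[10] H. J. Dreef, S. Shi, X. Cheng, M. C. F. Donkers and P. M. J. Van den Hof, "Excitation allocation for generic identifiability of linear dynamic networks with fixed modules," arXiv:2201.09095, 2022.

[11] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[12] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," *Proc. IEEE CDC*, pp. 4342–4347, 2020.

[13] F. J. Király, L. Theran and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Machine Learning Research*, vol. 16, 2015.
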